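\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\title{\bf Unique Factorization of Abstract Storage Devices:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\St}[1]{\mathcal{S}^{#1}}
\newcommand{\Rd}[1]{\Pi^{#1}}
\newcommand{\refines}{\sqsubseteq}
\newcommand{\id}{\mathit{id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
An abstract storage device (ASD) holds one of finitely many states and offers a choice of read operations, each of which may reveal only part of that state. K\"onig, Maurer and Tessaro showed that a direct product of binary ASD's, whose reads have two outcomes each, determines its binary factors up to order and equivalence.

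We give a short, self-contained proof of their theorem. Once indistinguishable states are merged, the factors with at least three states can all be seen from any single state of the product. They are its restrictions to the maximal sets of three or more states that contain the given state and on which no read has more than two outcomes. The other factors are single bits, and it suffices to count them.

By a separate argument, given in an appendix, we also prove that every nontrivial finite ASD has a unique prime factorization up to order and equivalence, a question those authors left open.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Think of a memory that stores a string of bits but will disclose only one parity of the string, chosen by the reader. Several such memories, used side by side, form a larger one. If the states and the questions of the larger memory are given to us without labels, can we tell what it was built from?

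K\"onig, Maurer and Tessaro~\cite{KMT} introduced \emph{abstract storage devices} as a deterministic model for memories of this kind, and answered the question for binary components: a device has at most one factorization into binary devices, up to order and equivalence~\cite[Theorem~12]{KMT}.

Their proof, the only earlier one we know, has four stages. A theory of minimal devices first turns equivalence into isomorphism. The perfect factors are then counted and cancelled by means of joins of partitions. Next comes a criterion for reducibility between products of non-perfect factors~\cite[Lemma~11]{KMT}. For this one shows, by a case analysis, that varying one coordinate on one side varies only one coordinate on the other; then, that the latter coordinate is the same wherever one starts; and then, that reductions between the factors can be assembled from this information. Finally, the criterion is applied in both directions, and a cycle argument turns the resulting reductions into equivalences.

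Much of this work goes into controlling a map on the whole state space. But a product already contains a copy of each factor through any one of its states, so it is enough to recognize these copies. This point of view is familiar from Cartesian products of graphs~\cite{HIK}. For instance, the coordinate lines of a Hamming graph are its maximal cliques, and its product structure can be recovered from the graph (cf.~\cite[Section~3]{BCPS}).

\subsection{Contributions and Outline}

Our main contribution is a proof of the theorem of~\cite{KMT} along these lines (Theorem~\ref{thm:binary}). Sections~\ref{sec:prelim} and~\ref{sec:asd} give the definitions and observe that an equivalence can be restricted to subsets of states. Section~\ref{sec:binary} defines the \emph{lines} of a device without reference to any factorization, identifies the lines through one state, and deduces the theorem. No result of~\cite{KMT} is assumed.

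Two ingredients have ancestors in~\cite{KMT}. Lemma~\ref{lem:inverse} takes a power of a permutation, as does their Proposition~4. Lemma~\ref{lem:lines} is an intrinsic form of Claim~1 in their Appendix~C, proved here without the case analysis. What is new is that these two facts, used at a single state, suffice. We need no joins, no cancellation of perfect factors, no comparison of parallel lines, and no cycle argument on the factors. The reducibility criterion, which is of independent interest, is neither used nor reproved.

Section~\ref{sec:binary} ends with the uniqueness of arbitrary prime factorizations of finite devices (Theorem~\ref{thm:prime}). Its proof is in Appendix~\ref{app:prime} and plays no part in the proof of Theorem~\ref{thm:binary}.

\section{Preliminaries}
\label{sec:prelim}

For a partition $\pi$ of a finite set $\set{S}$, let $|\pi|$ be its number of blocks. We write $x\equiv_\pi y$ if $x$ and $y$ share a block, and otherwise say that $\pi$ \emph{separates} them. The partition into singletons is $\id$. We write $\pi\refines\rho$, and say that $\pi$ \emph{refines} $\rho$, if $x\equiv_\pi y$ implies $x\equiv_\rho y$. In that case $|\pi|\ge|\rho|$, with equality only if $\pi=\rho$.

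For a map $\phi$ into $\set{S}$, the partition $\pi\circ\phi$ of its domain puts $x$ and $y$ together when $\phi(x)\equiv_\pi\phi(y)$. For $\set{T}\subseteq\set{S}$, the induced partition of $\set{T}$ is $\pi|_{\set{T}}$. The blocks of a product $\pi\times\pi'$ are the Cartesian products of a block of $\pi$ with a block of $\pi'$.

\section{Devices and Their Equivalence}
\label{sec:asd}

\subsection{Definitions}

The model is that of~\cite{KMT}. As there, all devices are finite.

\begin{definition}
An \emph{abstract storage device (ASD)} $D$ consists of a finite nonempty set $\St{D}$ of \emph{states} and a nonempty set $\Rd{D}$ of partitions of $\St{D}$, called \emph{reads}. It is \emph{binary} if each read has exactly two blocks. The \emph{direct product} $D\times E$ has state set $\St{D}\times\St{E}$ and the reads $\pi\times\rho$ with $\pi\in\Rd{D}$ and $\rho\in\Rd{E}$.
\end{definition}

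For example, the \emph{perfect device} $C_k$ has $k$ states and the single read $\id$. The binary \emph{linear device} $L_k$ has state set $\mathbb{F}_2^k$, and its reads are the partitions given by the nonzero linear forms.

The \emph{restriction} $D|_{\set{T}}$ of $D$ to a nonempty set $\set{T}$ of states has the reads $\pi|_{\set{T}}$ with $\pi\in\Rd{D}$. The \emph{width} of $D$ is $w(D)=\max_{\pi\in\Rd{D}}|\pi|$; its logarithm is the storage capacity of~\cite{KMT}. Clearly $w(D\times E)=w(D)w(E)$.

\subsection{Reductions}

\begin{definition}
A \emph{reduction} of $D$ to $E$ is a map $\phi:\St{D}\to\St{E}$ such that for every $\pi\in\Rd{D}$ some $\rho\in\Rd{E}$ satisfies $\rho\circ\phi\refines\pi$. The devices are \emph{equivalent}, written $D\equiv E$, if each has a reduction to the other.
\end{definition}

Compositions and products of reductions are reductions, so a factor of a product may be replaced by an equivalent one. Equivalent devices have the same width, because $|\pi|\le|\rho\circ\phi|\le|\rho|$ in the definition.

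Call a device \emph{separating} if any two distinct states are separated by some read. Products of separating devices are separating. Any device can be made separating by merging the states that no read separates. This keeps the number of blocks of each read, and it gives an equivalent device, since the quotient map and any choice of representatives are reductions.

\begin{lemma}
\label{lem:inverse}
If $D$ and $E$ are separating and $D\equiv E$, then there is a bijection $\phi:\St{D}\to\St{E}$ such that $\phi$ and $\phi^{-1}$ are both reductions. In particular, $D|_{\set{T}}\equiv E|_{\phi(\set{T})}$ for every nonempty $\set{T}\subseteq\St{D}$.
\end{lemma}

\begin{proof}
Take reductions $\phi$ of $D$ to $E$ and $\psi$ of $E$ to $D$. A reduction cannot identify two states that a read separates, so both maps are injective, and hence bijective by finiteness. Some power $(\psi\phi)^k$ with $k\ge1$ is the identity, so $\phi^{-1}=(\psi\phi)^{k-1}\psi$ is a reduction. For the last assertion, restrict $\phi$ to $\set{T}$ and $\phi^{-1}$ to $\phi(\set{T})$.
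\end{proof}

\section{Lines and Unique Factorizations}
\label{sec:binary}

\begin{definition}
A set $\set{T}$ of states of $D$ is \emph{narrow} if $|\set{T}|\ge3$ and $w(D|_{\set{T}})\le2$. A \emph{line} of $D$ is a narrow set that is maximal under inclusion.
\end{definition}

In a product $D=D_1\times\cdots\times D_m$, the \emph{$i$-th axis} through a state $s$ is the set $\set{X}_i(s)$ of states that agree with $s$ outside coordinate $i$. On this axis a read $\pi_1\times\cdots\times\pi_m$ acts just as $\pi_i$ does, so
\begin{equation}
\label{eq:axis}
D|_{\set{X}_i(s)}\equiv D_i .
\end{equation}

\begin{lemma}
\label{lem:lines}
Let $D=D_1\times\cdots\times D_m$ with all $D_i$ separating and binary, and let $s\in\St{D}$. The lines containing $s$ are exactly the axes $\set{X}_i(s)$ with at least three states.
\end{lemma}

\begin{proof}
These axes are narrow by~\eqref{eq:axis}, and any two of them meet only in $s$. It therefore suffices to show that every narrow set $\set{T}\ni s$ lies in an axis through $s$.

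Let $\set{P}_i$ be the set of two-block partitions of $\set{T}$ obtained by applying a read of $D_i$ to coordinate $i$. Since $D_i$ is separating, $\set{P}_i$ is empty only if coordinate $i$ is constant on $\set{T}$. Suppose $\sigma\in\set{P}_i$ and $\tau\in\set{P}_j$ with $i\ne j$. A single read of $D$ refines both $\sigma$ and $\tau$ on $\set{T}$, and it has at most two blocks there. Hence $\sigma=\tau$.

If two of the sets $\set{P}_i$ were nonempty, their union over all $i$ would thus consist of a single two-block partition. As $|\set{T}|\ge3$, one of its blocks would contain two states, and no read of $D$ would separate them. This is impossible, so at most one coordinate varies on $\set{T}$.
\end{proof}

\begin{theorem}[K\"onig, Maurer and Tessaro]
\label{thm:binary}
Let $D_1,\ldots,D_m$ and $E_1,\ldots,E_n$ be binary ASD's with $D_1\times\cdots\times D_m\equiv E_1\times\cdots\times E_n$. Then $m=n$ and, after reordering, $D_i\equiv E_i$ for all $i$.
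\end{theorem}

\begin{proof}
The two products have widths $2^m$ and $2^n$, so $m=n$. We may assume that all factors are separating. Take $\phi$ from Lemma~\ref{lem:inverse} and fix any state $s$ of the first product. Since $\phi$ preserves the size and the width of every restriction, it maps the lines through $s$ bijectively to the lines through $\phi(s)$, and corresponding lines carry equivalent restrictions. By Lemma~\ref{lem:lines} and~\eqref{eq:axis}, this matches the $D_i$ having at least three states with equivalent $E_j$ having at least three states. Equally many factors remain on the two sides. Each is binary with two states, and so is a copy of $C_2$.
\end{proof}

For example, the three lines through any state of $L_4\times L_3\times L_3$ have sizes $16,8,8$, whereas those of $L_4\times L_4\times L_2$ have sizes $16,16,4$. This makes visible the inequivalence of these devices, noted in~\cite{KMT}.

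We close with factors that need not be binary. A device is \emph{trivial} if it has width one, that is, if it is equivalent to $C_1$. A nontrivial device is \emph{prime} if it is not equivalent to a product of two nontrivial devices. Whether prime factorizations are unique is posed as an open problem in~\cite[Section~5]{KMT}. Appendix~\ref{app:prime} proves that they are.

\begin{theorem}
\label{thm:prime}
Every nontrivial finite ASD is equivalent to a direct product of prime ASD's, and these are unique up to order and equivalence.
\end{theorem}

Binary devices are prime because their width is two. So a factorization into binary devices, when there is one, is the only prime factorization.

\appendix

\section{Proof of Theorem~\ref{thm:prime}}
\label{app:prime}

Existence follows by induction on the width. For uniqueness we construct a common refinement of two factorizations, a classical strategy for posets and relational structures~\cite{Has,CJT}. We first do so up to perfect factors, and then remove these by an analogue of Gauss's lemma on the content of polynomials.

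Write $A\cong B$ if some bijection of states carries $\Rd{A}$ onto $\Rd{B}$. Write $A\sim B$ if $A\times C_k\cong B\times C_l$ for some $k,l\ge1$. Since $C_k\times C_l\cong C_{kl}$, this is an equivalence relation compatible with products. Let $\pi\wedge\rho$ denote the coarsest common refinement of two partitions.

For states $x,y$ of a device, let $\set{N}(x,y)$ be the set of reads that do not separate them. In a product of separating devices, identify reads with tuples of reads of the factors. Then $\set{N}(x,y)=\prod_i\set{N}(x_i,y_i)$, and the $i$-th factor on the right contains all reads of the $i$-th device exactly when $x_i=y_i$. Consequently,
\begin{equation}
\label{eq:mono}
\emptyset\ne\set{N}(x,y)\subseteq\set{N}(x',y')\ \text{ and }\ x_i=y_i
\quad\Longrightarrow\quad x'_i=y'_i .
\end{equation}

\begin{claim}
\label{clm:refine}
If $\prod_{i=1}^m D_i\cong\prod_{j=1}^n E_j$ and all factors are separating, then there are separating devices $F_{ij}$ with $D_i\sim\prod_j F_{ij}$ for all $i$ and $E_j\sim\prod_i F_{ij}$ for all $j$.
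\end{claim}

\begin{proof}
Regard the two products as one device $(\set{S},\Pi)$ with two coordinate systems. Let $\alpha_i$ and $\beta_j$ be the partitions of $\set{S}$ into the axes of $D_i$ and of $E_j$, respectively, and put
\[
F_{ij}=\bigl(\set{S},\{\pi\wedge\alpha_i\wedge\beta_j\mid\pi\in\Pi\}\bigr).
\]
This device is separating because its reads refine those in $\Pi$. By symmetry it is enough to prove $D_i\sim\prod_j F_{ij}$ for a fixed $i$. In the $D$-coordinates, taking the meet with $\alpha_i$ replaces every component of a read other than the $i$-th by $\id$. Hence $G=(\set{S},\{\pi\wedge\alpha_i\mid\pi\in\Pi\})$ satisfies $G\sim D_i$.

Now write states and reads in the $E$-coordinates. For $u,v\in\St{E_j}$, put $u\equiv_{\theta_j}v$ if $x'\equiv_{\alpha_i}y'$ for all states $x',y'$ that have $j$-th coordinates $u,v$ and agree elsewhere. This defines a partition $\theta_j$ of $\St{E_j}$. We show that every read $\pi=\pi_1\times\cdots\times\pi_n$ satisfies
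\begin{equation}
\label{eq:split}
\pi\wedge\alpha_i=(\pi_1\wedge\theta_1)\times\cdots\times(\pi_n\wedge\theta_n).
\end{equation}
If $x,y$ share a block on the right, then $x\equiv_\pi y$, and changing one coordinate at a time gives $x\equiv_{\alpha_i}y$. Conversely, let $x,y$ share a block on the left, so that $x_j\equiv_{\pi_j}y_j$ for each $j$. Any states $x',y'$ that have $j$-th coordinates $x_j,y_j$ and agree elsewhere satisfy $\pi\in\set{N}(x,y)\subseteq\set{N}(x',y')$. Applying~\eqref{eq:mono} to each $D$-coordinate other than the $i$-th gives $x'\equiv_{\alpha_i}y'$. Thus $x_j\equiv_{\theta_j}y_j$, and~\eqref{eq:split} holds.

The $\pi_j$ vary independently, so~\eqref{eq:split} gives $G\cong\prod_j H_j$, where $H_j$ has state set $\St{E_j}$ and the reads $\rho\wedge\theta_j$ with $\rho\in\Rd{E_j}$. Taking the meet of~\eqref{eq:split} with $\beta_j$ replaces all components but the $j$-th by $\id$, so $F_{ij}\sim H_j$. Therefore $D_i\sim G\sim\prod_j F_{ij}$.
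\end{proof}

\begin{claim}
\label{clm:content}
One can assign to every separating device $A$ a positive integer $c(A)$ and a device $A^\circ$, both invariant under $\cong$, such that $A\cong A^\circ\times C_{c(A)}$, $C_k^\circ\cong C_1$, and
\[
c(A\times B)=c(A)c(B),\qquad (A\times B)^\circ\cong A^\circ\times B^\circ
\]
for separating $A,B$. In particular, $A\sim B$ implies $A^\circ\cong B^\circ$.
\end{claim}

\begin{proof}
Call two states of $A$ \emph{adjacent} if $\set{N}(x,y)\ne\emptyset$, and consider the connected components of this relation. Two components have the same \emph{type} if some bijection $f$ between them satisfies $\set{N}(f(x),f(y))=\set{N}(x,y)$ for all $x,y$ in its domain. Let $a_t$ be the number of components of type $t$, and put $c(A)=\gcd_t a_t$. Let $A^\circ$ be the restriction of $A$ to a union of $a_t/c(A)$ components of each type $t$. Every block of every read lies within one component. Hence $A^\circ$ is independent of the choices up to $\cong$, and $A\cong A^\circ\times C_{c(A)}$. The components of $C_k$ are $k$ singletons of one type, so $C_k^\circ\cong C_1$.

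Adjacency is reflexive and is checked coordinatewise in a product. The components of $A\times B$ are therefore the products $\set{K}\times\set{L}$ of components of $A$ and $B$, and the types of $\set{K}$ and $\set{L}$ determine the type of $\set{K}\times\set{L}$. For the converse, let $f:\set{K}\times\set{L}\to\set{K}'\times\set{L}'$ be a bijection preserving $\set{N}$, and fix $y\in\set{L}$. By~\eqref{eq:mono}, the images of adjacent states in $\set{K}\times\{y\}$ have the same second coordinate. As $\set{K}$ is connected, $f$ maps $\set{K}\times\{y\}$ into some $\set{K}'\times\{y'\}$, and the same argument for $f^{-1}$ shows that it maps onto this set. The induced bijection $\set{K}\to\set{K}'$ preserves $\set{N}$. So $\set{K},\set{K}'$ have the same type, and likewise $\set{L},\set{L}'$.

Thus the types of $A\times B$ are the pairs $(t,u)$ of types of $A$ and $B$. Their multiplicities are $a_tb_u$, where $b_u$ counts the components of $B$ of type $u$. The greatest common divisor of these numbers is $c(A)c(B)$. We may then take $(A\times B)^\circ$ to be the restriction to $\St{A^\circ}\times\St{B^\circ}$, which is $A^\circ\times B^\circ$.
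\end{proof}

Now let $\prod_i D_i\equiv\prod_j E_j$ with all factors prime. Make each factor separating, and delete each of its reads that is strictly refined by another. These changes preserve equivalence. Since product partitions are compared componentwise, the reads of each product now form an antichain under $\refines$. Identify the two state sets by Lemma~\ref{lem:inverse}. For each read $\pi$ of either product there are a read $\rho$ of the other and a read $\pi'$ of the same product with $\pi'\refines\rho\refines\pi$, which forces $\rho=\pi$. So the products are isomorphic, and the two claims give
\[
D_i^\circ\cong\prod_j F_{ij}^\circ,\qquad
E_j^\circ\cong\prod_i F_{ij}^\circ,\qquad
\prod_i c(D_i)=\prod_j c(E_j).
\]

Since $D_i\cong D_i^\circ\times C_{c(D_i)}$ is prime, there are two possibilities. Either $c(D_i)=1$, and row $i$ of the array $(F_{ij}^\circ)$ has exactly one nontrivial entry, which is equivalent to $D_i$. Or $D_i^\circ$ is trivial, row $i$ has no nontrivial entry, and $D_i\equiv C_p$ for the prime number $p=c(D_i)$. The same alternative holds for $E_j$ and column $j$. The nontrivial entries therefore match the factors of the first kind on the two sides. The factors of the second kind are matched by $\prod_i c(D_i)=\prod_j c(E_j)$ and unique factorization of integers. \qed

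\end{document}
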